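\documentclass[12pt]{article}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\PR}{PR}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Exact Capacity of Random Projections of Sparse Adjacency Matrices and Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly how many weighted edges survive the random projection $A\mapsto PAP^T$ of a sparse directed graph, and we solve the same problem for adjacency tensors of every order $q$. Each vertex has one random code in $\R^d$, which is reused by all of its edges. Our main theorem says that this reuse costs nothing. If the maximum degree is at most $d/C_q$, where $C_q$ depends only on $q$, the projection has the same rank as it would if edges on different vertex sets had independent codes. This degree bound is optimal up to the constant. It follows that a low-degree weighted graph with fewer than $d(d-1)$ edges is almost surely determined by its $d\times d$ projection among all such graphs. In order $q$ the threshold is $d(d-1)\cdots(d-q+1)$, and it cannot be raised by a single edge. The capacity remains $(1-o(1))d^q$ under degree conditions that are necessary up to logarithmic factors.
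\end{abstract}

\section{Introduction}
A sparse graph has far fewer edges than its adjacency matrix has entries. Qiu \cite{Qiu23} proposed compressing it by giving each vertex $v$ a random unit vector $p_v\in\R^d$ and storing
\[
\pi(A)=PAP^T=\sum_{u,v}A_{uv}\,p_up_v^T .
\]
Edges can then be inserted or deleted by addition, and graphs on different vertex sets live in one space. The same construction applies to relations among $q$ vertices, such as the typed edges of a knowledge graph, where it is a tensor product representation in the sense of Smolensky \cite{Smol}.

The basic question about this representation is how many edges it can hold. For a graph with $k$ edges and maximum degree $O(\sqrt k)$, the variance estimates of \cite{Qiu22,Qiu23} indicate that one edge query is approximately correct when $d$ is a large multiple of $\sqrt k$. For queries about $A^m$ they call for $d$ of order $k^{m/(m+1)}$. These estimates concern a particular way of reading the projection, and they leave open when information is actually lost. Counting parameters shows that at most $d^2$ weights can survive. Whether this count is attained is unclear, because edges with a common vertex share a code.

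We show that the sharing has no effect at all on the rank of the projection, for every order $q$ and for all degrees up to a constant times $d$ (Theorem \ref{thm:main}). This gives exact answers. For instance, a directed graph with $k$ edges, including $\ell$ pairs of opposite edges, retains exactly
\[
\min\Big\{k,\ d^2,\ k-\ell+\tbinom d2\Big\}
\]
independent linear combinations of its weights. If the edge set is unknown and the degree is at most a small multiple of $\sqrt k$, then $d=\lceil\sqrt k\rceil+1$ already determines the weighted graph, and with it every power of $A$.

\section{Related Work}
Dasarathy, Shah, Bhaskar and Nowak \cite{DSBN} recover sparse matrices from two-sided sketches by $\ell_1$ minimization, using a logarithmic factor more rows than the parameter count requires. Barnfield, Kim, Nichani, Lee and Lu \cite{BKNLL} find the sharp threshold $d^2=2k\log k$ for storing $k$ associations in a matrix that is read by taking the largest score. Those results come with efficient decoders, while ours locate the limit for all decoders. If the codes are coordinate vectors, storing an undirected graph amounts to coloring its vertices so that different edges receive different pairs of colors. Edwards \cite{Edw} showed that $(1+o(1))\sqrt{2k}$ colors suffice when the maximum degree is fixed.

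The closest earlier work is on linear dependence among products of two generic vectors. Brakensiek, Dhar, Gao, Gopi and Larson \cite{BDGGL} show that symmetric products, alternating products and products from two separate codebooks give matroids dual to those of rigidity and matrix completion. They also describe the last of these matroids in several cases, including dimension at most three. Jackson and Tanigawa \cite[Lemma 3.3]{JT} prove that the parameter count is attained by the symmetric products of a graph of maximum degree two. On the dual side are the minimum degree conjecture of Krivelevich, Lew and Michaeli \cite{KLM}, the results toward it by Jord\'an, Liu and Vill\'anyi \cite{JLV}, and the work of Haslegrave, Michaeli and Nixon \cite{HMN} on complements of bounded-degree graphs. All of this concerns order two. We know of no earlier exact result of this generality for directed graphs with a single codebook, which is the setting of \cite{Qiu23}, or for order three and above.

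Our proof relies on the principle that forms of high rank impose independent conditions, which goes back to Birch and Schmidt \cite{Sch}. We use it through a theorem of Cohen and Moshkovitz \cite{CM} comparing partition rank with the geometric rank of Kopparty, Moshkovitz and Zuiddam \cite{KMZ}. For a symmetric bilinear form, the varieties in Appendix \ref{app:A} are those of orthogonal representations of graphs \cite{LSS}, which are known to be complete intersections in large dimension \cite{CW}. We need codimension bounds for forms of any order and any rank, and for systems that mix high and low ranks.

\section{Intuition Behind the Result}
Suppose first that no two edges have a common vertex. Each matrix $p_up_v^T$ is then a fresh sample from a set that spans $\R^{d\times d}$, so each edge raises the rank by one until the space is full. This argument fails for a general graph, because most edges join vertices whose codes have already been used.

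There is also a real obstruction. If both $(u,v)$ and $(v,u)$ are edges, the difference of their codes is skew-symmetric. More than $\binom d2$ opposite pairs are therefore dependent. This happens even when the pairs are disjoint, so it is not caused by the way they are joined together.

To show that joining them does no harm, we study the multilinear forms $B$ that vanish on every edge code. We fix $B$ and regard its vanishing as a system of equations in the vertex codes. If $B$ has high rank, these equations are as independent as they would be for disjoint edges. Forms of low rank $g$ have only $O(gd^{q-1})$ parameters, but they impose $\Omega(gk/\Delta)$ conditions on the codes of a graph of maximum degree $\Delta$. When $k$ is of order $d^q$ and $d$ is a large multiple of $\Delta$, the conditions outnumber the parameters, so random codes admit no such form. Since an edge may appear in several orders, the argument has to be run for all symmetrizations of $B$ at once.

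\section{Random Projection of Adjacency Tensors}
Fix $q\ge2$. A \emph{$q$-graph} on $\{1,\dots,n\}$ is a set $E$ of ordered $q$-tuples of distinct vertices, called edges. Thus a $2$-graph is a directed graph without loops. The degree of a vertex is the number of edges containing it, in any position. We draw the vertex codes $p_v$ independently and uniformly from $\mathbb S^{d-1}$. The \emph{code of an edge} $(v_1,\dots,v_q)$ is $p_{v_1}\otimes\cdots\otimes p_{v_q}$, and a real weighting $A$ of the edges is projected to
\[
\pi(A)=\sum_{(v_1,\dots,v_q)\in E}A_{v_1\dots v_q}\;p_{v_1}\otimes\cdots\otimes p_{v_q}.
\]
The projection is \emph{lossless on $E$} if the edge codes are linearly independent. We write $(d)_q=d(d-1)\cdots(d-q+1)$.

\subsection{Patterns}
The following definition covers directed edges, undirected edges and any other symmetry imposed on the weights. A \emph{pattern} assigns to each $q$-element set $e$ of vertices a subspace $T_e$ of the group algebra $\R[S_q]$. The degree of $v$ is $\sum_{e\ni v}\dim T_e$. The projection is the linear map $\bigoplus_eT_e\to(\R^d)^{\otimes q}$ that acts on $T_e$, for $e=\{v_1<\dots<v_q\}$, by
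\begin{equation}\label{eq:proj}
\sum_\sigma c_\sigma\sigma\ \longmapsto\ \sum_\sigma c_\sigma\;p_{v_{\sigma(1)}}\otimes\cdots\otimes p_{v_{\sigma(q)}} .
\end{equation}
For a $q$-graph, $T_e$ is spanned by the orderings of $e$ that are edges. For an \emph{undirected $q$-graph}, which is a family of $q$-sets, $T_e$ is spanned by $\sum_\sigma\sigma$ if $e$ is an edge and is zero otherwise.

\subsection{Shared and Private Codes}
The minors of \eqref{eq:proj} are polynomials in the codes, and rescaling a code by a nonzero number does not change the image. Hence the rank almost surely equals its maximum over all real, or all complex, choices of codes. We call this number the \emph{shared rank}.

Now give every set $e$ its own independent codes $p_{e,v}$, $v\in e$, and use these in \eqref{eq:proj}. We call the resulting rank the \emph{private rank}. It depends only on the list of subspaces $T_e$, and not on how the sets $e$ overlap. Shared codes are a special choice of private codes, so the shared rank is at most the private rank.

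\section{Capacity of Random Projections}
Throughout, $\Delta\ge1$ is an integer and
\[
C_q=19\,q!\,q^q\,(2^{q-1}-1)^2 .
\]
In particular $C_2=152$. We have not tried to optimize this constant. No statement below restricts the number of vertices. The proofs are in Appendices \ref{app:A}--\ref{app:C}.

\subsection{Sharing Vertex Codes Costs Nothing}
\begin{theorem}[Shared rank equals private rank]\label{thm:main}
If a pattern has maximum degree at most $\Delta$ and $d\ge C_q\Delta$, then its shared rank equals its private rank.
\end{theorem}

A linear bound on the degree is necessary. Indeed, $d+1$ edges that agree in their first $q-1$ vertices have dependent shared codes and independent private codes.

\subsection{Exact Ranks}
\begin{theorem}[Capacity]\label{thm:cap}
Consider a directed or undirected $q$-graph with $k$ edges and maximum degree at most $\Delta$, and let $d\ge C_q\Delta$. The following hold almost surely.
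\begin{enumerate}
\item If it is directed and no two edges have the same vertex set, the projection has rank $\min\{k,d^q\}$.
\item If it is undirected, the projection has rank $\min\{k,\binom{d+q-1}{q}\}$.
\item If it is directed, $q=2$ and there are $\ell$ pairs of opposite edges, the projection has rank $\min\{k,\,d^2,\,k-\ell+\binom d2\}$.
\item If it is directed and $k<(d)_q+q!$, the projection is lossless.
\end{enumerate}
The last bound is sharp: some $q$-graph with $(d)_q+q!$ edges and maximum degree $q!$ has dependent edge codes for every choice of vertex codes.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Class & $q=2$ & General $q$\\
\hline\hline
Undirected & $\binom{d+1}{2}$ & $\binom{d+q-1}{q}$\\
\hline
Directed, at most one edge per vertex set & $d^2$ & $d^q$\\
\hline
Directed, unrestricted & $d^2-d+1$ & $(d)_q+q!-1$\\
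\hline
\end{tabular}
\caption{\textbf{Lossless capacity.} Each entry is the largest $k$ such that the projection is almost surely lossless on every member of the class with $k$ edges and maximum degree at most $d/C_q$. Here $d\ge C_q\,q!$.}
\end{table}

\subsection{Unknown Edge Sets}
Knowing the edge set in advance makes almost no difference. Let $\mathcal G(k,\Delta)$ be the set of real-weighted $q$-graphs on $\{1,\dots,n\}$ with at most $k$ edges and maximum degree at most $\Delta$.

\begin{theorem}[Recovery]\label{thm:rec}\leavevmode
\begin{enumerate}
\item Let $d\ge C_q(\Delta+q!)$ and $k<(d)_q$. For each fixed $A\in\mathcal G(k,\Delta)$, almost surely no other member of $\mathcal G(k,\Delta)$ has the same projection. This fails for $k=(d)_q$ if $\Delta\ge q!$ and $n\ge2q\binom dq$.
\item Let $d\ge2C_q\Delta$ and $2k<(d)_q+q!$. Then $\pi$ is almost surely injective on all of $\mathcal G(k,\Delta)$.
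\end{enumerate}
\end{theorem}

The second part covers dynamic graphs whose updates are chosen with knowledge of the codes.

\subsection{Graphs with Hubs}
For $q\ge3$ a vertex may lie in many more than $d$ edges without forcing a dependence. This matters for typed graphs, where each type acts as a vertex of high degree. If the projection is lossless, any $j$ vertices lie together in at most $q^jd^{q-j}$ edges, because fixing their positions confines the edge codes to a space of dimension $d^{q-j}$. These necessary conditions are nearly sufficient.

\begin{theorem}[Large degrees]\label{thm:hub}
Fix $q$ and $\varepsilon\in(0,1)$, and let $d$ be sufficiently large. Suppose that a $q$-graph has at most $(1-\varepsilon)d^q$ edges, and that for $1\le j<q$ any $j$ vertices lie together in at most $(d/\log^{q+2}d)^{q-j}$ edges. Then the projection is almost surely lossless on it.
\end{theorem}

\section{Discussion}
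For graphs and hypergraphs of low degree, the rank of the random projection depends on the number of edges and their symmetries, and on nothing else. In particular, the growth of $d$ with the order of a graph operation in \cite{Qiu23} is a cost of answering queries by matrix products. The answers are already determined at $d\approx\sqrt k$.

Our results concern exact arithmetic. When the edge set is known, decoding is a linear system. When it is unknown we give no efficient decoder, and in neither case do we bound the sensitivity to noise. We also leave open the best value of $C_q$, and whether the capacity remains exact, rather than asymptotic, in the range of Theorem \ref{thm:hub}.

\begin{appendices}
\section{Multilinear Equations on a Hypergraph}\label{app:A}
We work over $\C$. Let $\cF$ be the space of $q$-linear forms on $\C^d$. For $e=\{v_1<\dots<v_q\}$, write $p_e=(p_{v_1},\dots,p_{v_q})$. For $v\in e$, let $\partial_vf(p_e)$ be the linear functional obtained from $f(p_e)$ by leaving the argument of $v$ free. A property holds at a \emph{general} point of an irreducible variety if it holds on a nonempty Zariski-open subset. Put
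\[
a=(2^{q-1}-1)^2,\qquad \theta=2a\Delta .
\]

\subsection{Auxiliary Facts on Partition Rank}
The partition rank $\PR(f)$ is the least number of terms in an expression of $f$ as a sum of products of two multilinear forms in complementary nonempty sets of arguments. It is subadditive and is unchanged by permuting the arguments. The forms of partition rank at most $t$ make up a constructible set of dimension at most $2td^{q-1}$. Apart from textbook facts, we use only the following result.

\begin{lemma}[Cohen and Moshkovitz \cite{CM}]\label{lem:CM}
For a $q$-linear form $f$ over an algebraically closed field,
\[
\PR(f)\le(2^{q-1}-1)\,\codim\{(x_1,\dots,x_{q-1}):f(x_1,\dots,x_{q-1},\cdot)=0\}.
\]
\end{lemma}

By symmetry, any of the $q$ arguments may be the free one. We will also pass between fields as follows.

\begin{quote}
(T) Let $L'\subseteq L\subseteq\cF$ be subspaces and let $K\supseteq\C$ be a field. If $(L\otimes K)\setminus(L'\otimes K)$ contains a form of partition rank at most $t$ over $K$, then $L\setminus L'$ contains one over $\C$.
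\end{quote}

This follows from the Nullstellensatz, since the existence of such a form is the solvability of one of finitely many systems of polynomial equations and inequations over $\C$.

\subsection{A Linear Relation Forces Low Rank}
Given a linear order on the vertices, say that a set $e$ precedes $e'$ if the largest element of their symmetric difference lies in $e'$. Write $p_{<u}$ for the codes of the vertices before $u$.

\begin{lemma}\label{lem:lead}
Fix any order on the vertices, algebraically closed fields $\C\subseteq K_0\subseteq K$, and $p\in(K^d)^n$. Let $v$ be a vertex, and let $f_e$, $e\ni v$, be forms over $K_0$, not all zero, such that
\[
\sum_{e\ni v}\partial_vf_e(p_e)=0 .
\]
Let $e^*$ be the last set with $f_{e^*}\ne0$. Suppose $h\ge0$ is an integer such that, for each $u\in e^*\setminus\{v\}$, the vector $p_u$ has transcendence degree at least $d-h$ over $K_0(p_{<u})$. Then $\PR(f_{e^*})\le ah$.
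\end{lemma}

\begin{proof}
Let $u_1>\dots>u_{q-1}$ be the vertices of $e^*\setminus\{v\}$, and put $b_i=2^{i-1}h$. Let $\Gamma$ be the variety of tuples $(x_1,\dots,x_{q-1})$ such that $\partial_vf_{e^*}$ vanishes when each $x_i$ is placed in the argument of $u_i$. By Lemma \ref{lem:CM}, it suffices to show that $\codim\Gamma\le\sum_ib_i=(2^{q-1}-1)h$.

Suppose not. Since $\Gamma$ contains the subspace $x_1=0$, each $b_i$ is less than $d$. The subvariety of $(\mathbb P^{d-1})^{q-1}$ defined by $\Gamma$ is empty or has codimension greater than $\sum_ib_i$. It therefore misses a general product of projective subspaces of dimensions $b_1,\dots,b_{q-1}$. So there are subspaces $M_i\subseteq K_0^d$ of dimension $b_i+1$ such that $\Gamma$ contains no tuple of nonzero vectors $x_i\in M_i$. By the Nullstellensatz the same is true for $x_i\in M_i\otimes K$.

We now construct such a tuple. Given $x_1,\dots,x_i$, let $\Psi_i$ be the sum of $\partial_vf_e(p_e)$ over the sets $e\supseteq\{v,u_1,\dots,u_i\}$, with $x_1,\dots,x_i$ substituted for $p_{u_1},\dots,p_{u_i}$. By hypothesis $\Psi_0=0$. Suppose that $\Psi_{i-1}=0$. We scale each $x_j$ so that one of its coordinates in a basis of $M_j$ is $1$. Adjoining $x_j$ to a field containing $K_0$ then adds at most $b_j$ to the transcendence degree.

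If $f_e\neq0$ and $e$ occurs in $\Psi_{i-1}$, then all vertices of $e$ other than $v,u_1,\dots,u_{i-1}$ are at most $u_i$. Otherwise $e$ would come after $e^*$. The equation $\Psi_{i-1}=0$ therefore reads
\[
\Lambda p_{u_i}+\mu=0,
\]
where the matrix $\Lambda$ and the vector $\mu$ have entries in $K_0(p_{<u_i},x_1,\dots,x_{i-1})$. Over this field, $p_{u_i}$ has transcendence degree at least $d-h-\sum_{j<i}b_j=d-b_i$. Hence $\Lambda$ has rank at most $b_i$, and it kills some nonzero $x_i\in M_i\otimes K$. This gives $\Psi_i=\Lambda x_i=0$.

Finally, $\Psi_{q-1}=0$ says that $(x_1,\dots,x_{q-1})\in\Gamma$, a contradiction.
\end{proof}

\subsection{Codimension Bounds}
A \emph{system} $L$ assigns a subspace $L_e\subseteq\cF$ to each $q$-set $e$. Its size is $|L|=\sum_e\dim L_e$, and the degree of $v$ is $\sum_{e\ni v}\dim L_e$. Its solution set is
\[
X(L)=\{p\in(\C^d)^n: f(p_e)=0\text{ for all $e$ and all }f\in L_e\}.
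\]
The \emph{generic point} of an irreducible component $X$ is its tuple of coordinate functions, viewed in $(K^d)^n$, where $K$ is an algebraic closure of $\C(X)$. A polynomial matrix has the same rank there as at a general point of $X$.

\begin{lemma}\label{lem:sys}
Let $L$ be a system of maximum degree at most $\Delta$.
\begin{enumerate}
\item[(a)] Let $p$ be the generic point of a component of $X(L)$. If $\sum_{e\ni v}\partial_vf_e(p_e)=0$ with $f_e\in L_e\otimes K$, then every $f_e$ has partition rank at most $\theta$.
\item[(b)] Let $L'_e\subseteq L_e$ be subspaces such that every form in every $L_e\setminus L'_e$ has partition rank greater than $\theta$. Then
\[
\codim X(L)\ge\codim X(L')+|L|-|L'| .
\]
\item[(c)] If every nonzero form in every $L_e$ has partition rank at least $g\ge1$, then
\[
\codim X(L)\ge\frac{g\,|L|}{g+a\Delta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call the component $X$, and take a point of $X$ lying on no other component. The solutions that agree with it outside a vertex $u$ form an affine space of dimension at least $d-\Delta$, and this space must lie in $X$. So $p_u$ has transcendence degree at least $d-\Delta$ over the field generated by all the other codes.

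The forms $f_e$ have at most $\Delta$ coefficients in total with respect to bases of the spaces $L_e$, $e\ni v$. Let $K_0$ be the algebraic closure in $K$ of the field they generate over $\C$. The hypothesis of Lemma \ref{lem:lead} then holds with $h=2\Delta$ for every order on the vertices. Given $e$ with $f_e\ne0$, apply that lemma with the vertices of $e$ placed last.

(b) By passing through intermediate systems, we may assume that $|L|=|L'|+1$. Take $f\in L_e\setminus L'_e$ and $v\in e$, and let $X$ be a component of $X(L)$ of largest dimension. By (a) and (T), at the generic point of $X$ the functional $\partial_vf(p_e)$ is not in the span of the functionals $\partial_vf'(p_{e'})$ with $e'\ni v$ and $f'\in L'_{e'}$. The same holds at a general point of $X$. From such a point we can move $p_v$ along a line that stays in $X(L')$ and leaves $X(L)$. So $X$ is not a component of $X(L')$, and $\dim X(L')>\dim X$.

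(c) Let $p$ be the generic point of a component of codimension $c$, and use the natural order on the vertices. Let $d-h_u$ be the transcendence degree of $p_u$ over $\C(p_{<u})$, so that $\sum_uh_u=c$. Choose a basis of each $L_e$.

For each $v$, list the basis forms $f$ of the sets $e$ whose largest vertex is $v$, in increasing order of $e$. Their functionals $\partial_vf(p_e)$ are defined over $\C(p_{<v})$ and vanish at $p_v$, so they span a space of dimension at most $h_v$. Call $f$ \emph{redundant} if its functional lies in the span of the earlier ones in its list. At most $h_v$ forms in the list of $v$ are not redundant. In total, at least $|L|-c$ forms are redundant.

Let $f\in L_e$ be redundant. Expressing its functional in terms of the earlier nonredundant ones gives a relation as in Lemma \ref{lem:lead}, with at most $h_v$ coefficients besides the coefficient $1$ of $f$. The form attached to $e$ is nonzero because the basis forms are independent, and no later set occurs. We may therefore apply the lemma with $h=\sum_{u\in e}h_u$, which is at least $h_u+h_v$ for each $u\in e\setminus\{v\}$. Together with (T), this gives
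\[
g\le a\sum_{u\in e}h_u .
\]
Summing over the redundant forms yields $g(|L|-c)\le a\Delta c$, as required.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:B}
Let $R=\C[S_q]$, and replace each $T_e$ by its complexification. The algebra $R$ acts on $\cF$ on the left by $(\sigma B)(x_1,\dots,x_q)=B(x_{\sigma(1)},\dots,x_{\sigma(q)})$. A form $B$ annihilates the image of \eqref{eq:proj} exactly when $p\in X(TB)$, where $TB$ is the system with spaces $T_eB$. This system has maximum degree at most $\Delta$.

Write the shared rank as $d^q-w$, and let $U\subseteq(\C^d)^n$ be the open set of codes that attain it. Then
\[
\cJ=\{(p,B)\in U\times\cF:\ p\in X(TB)\}
\]
is a vector bundle of rank $w$ over $U$. Let $\cB$ be the closure of its image in $\cF$, which is irreducible. For general $B\in\cB$, the fiber $U\cap X(TB)$ is nonempty and has dimension $dn+w-\dim\cB$. Hence
\begin{equation}\label{eq:upper}
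w\le\dim\cB-\codim X(TB)\qquad\text{for general }B\in\cB .
\end{equation}

For a left ideal $I\subseteq R$, put
\[
\cF_I=\{B\in\cF:IB=0\},\qquad\kappa(I)=\sum_e\dim\big(T_e/(T_e\cap I)\big).
\]
For fixed codes, annihilating the image imposes at most $\kappa(I)$ linear conditions on $\cF_I$. Hence
\begin{equation}\label{eq:lower}
w\ge\dim\cF_I-\kappa(I)\qquad\text{for every left ideal }I .
\end{equation}
We also have
\begin{equation}\label{eq:gap}
\dim\cF_{I'}\ge\dim\cF_I+\tbinom dq\qquad\text{for left ideals }I'\subsetneq I .
\end{equation}
To see this, use semisimplicity to write $I'=R\eta'$ with $\eta'$ idempotent. The element $1-\eta'$ of the regular module $R$ is killed by $I'$. It is not killed by $I$, as otherwise $I=I\eta'\subseteq I'$. Now \eqref{eq:gap} follows because $\cF$ has $\binom dq$ copies of $R$ as direct summands, one for each set of $q$ distinct coordinates.

\subsection{Annihilating Forms Have No Low-Rank Part}
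\begin{lemma}\label{lem:high}
For general $B\in\cB$, every nonzero form $\tau B$ with $\tau\in R$ has partition rank greater than $\theta$.
\end{lemma}

\begin{proof}
For $B\in\cF$ and an integer $j\ge0$, let $I_j$ be the span of $\{\tau\in R:\PR(\tau B)\le j\}$. It is a left ideal, since permuting arguments preserves partition rank. Put $I=I_\theta$, and let $g\le\theta$ be least with $I_g=I$. We must show that $g=0$ for general $B\in\cB$.

Suppose not. The pair $(g,\dim\cF_I)$ takes finitely many values, so it equals a fixed pair $(g,m)$ with $g\ge1$ on a dense subset of $\cB$.

\emph{There are few such forms.} For $B$ in this subset, write $I=R\eta$ with $\eta$ idempotent, so that $\cF_I=\ker\eta$. In the decomposition $B=(1-\eta)B+\eta B$, the first term lies in $\ker\eta$. The union of all $m$-dimensional kernels of elements of $R$ is constructible of dimension at most $m+q!$. The second term has partition rank at most $q!\,g$, because $\eta$ is a combination of at most $q!$ elements $\tau$ with $\PR(\tau B)\le g$. Therefore
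\begin{equation}\label{eq:few}
\dim\cB\le m+q!+2q!\,gd^{q-1}\le m+3q!\,gd^{q-1}.
\end{equation}

\emph{Each imposes many conditions.} Fix $B$ in the subset for which \eqref{eq:upper} holds. Put $I'=I_{g-1}\subsetneq I$ and $t=\kappa(I')-\kappa(I)$. Let $D_e$ be a complement of $T_e\cap I'$ in $T_e\cap I$, and consider the nested systems
\[
L_e=T_eB\ \supseteq\ L'_e=(T_e\cap I)B\ \supseteq\ L''_e=D_eB .
\]
The annihilator $I_0$ of $B$ lies in $I'$, so $|L|-|L'|=\kappa(I)$ and $|L''|=t$. Forms in $L_e\setminus L'_e$ have partition rank greater than $\theta$, and nonzero forms in $L''_e$ have partition rank at least $g$. We have $X(L')\subseteq X(L'')$ and $g+a\Delta\le2\theta$, so parts (b) and (c) of Lemma \ref{lem:sys} give
\begin{equation}\label{eq:many}
\codim X(TB)\ge\kappa(I)+\frac{gt}{2\theta}.
\end{equation}

\emph{Comparison.} Combining \eqref{eq:upper}, \eqref{eq:few} and \eqref{eq:many},
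\begin{equation}\label{eq:comb}
w\le m-\kappa(I)+3q!\,gd^{q-1}-\frac{gt}{2\theta}.
\end{equation}
By \eqref{eq:lower} for $I$, we have $w\ge m-\kappa(I)$, and so $t\le6q!\,\theta d^{q-1}$. By \eqref{eq:lower} for $I'$ and \eqref{eq:gap}, we also have $w\ge m+\binom dq-\kappa(I)-t$. Comparing this with \eqref{eq:comb} gives
\[
\binom dq\le t+3q!\,\theta d^{q-1}\le9q!\,\theta d^{q-1}=18\,q!\,a\Delta\,d^{q-1}.
\]
But $d\ge C_q\Delta$ implies $\binom dq\ge(d/q)^q\ge19\,q!\,a\Delta\,d^{q-1}$, a contradiction.
\end{proof}

\subsection{Separating the Codes}
Choose a general $B\in\cB$. We may assume that $B$ is a smooth point of $\cB$, lies in the image of $\cJ$, satisfies Lemma \ref{lem:high}, and maximizes every $\dim T_eB$ on $\cB$. For each $e$, choose $\tau_{e,i}\in T_e$ such that the forms $\tau_{e,i}B$ are a basis of $T_eB$. By maximality, the forms $\tau_{e,i}B'$ are a basis of $T_eB'$ for all $B'\in\cB$ near $B$. Let $c=\sum_e\dim T_eB$. For private codes $\tilde p=(\tilde p_e)_e$, define
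\[
F(\tilde p,B')=\big((\tau_{e,i}B')(\tilde p_e)\big)_{e,i}\in\C^c .
\]
For $B'\in\cB$ near $B$, the equation $F(\tilde p,B')=0$ says that $B'$ annihilates the image of the projection with codes $\tilde p$.

Let $p$ be a general point of a component of $X(TB)$ that meets $U$, so that $(p,B)\in\cJ$. We claim that the derivative $D_pF$ with respect to the \emph{shared} codes is onto $\C^c$. A linear dependence among its rows at the generic point gives forms $f_e\in T_eB\otimes K$, not all zero, with $\sum_{e\ni v}\partial_vf_e(p_e)=0$ for every $v$. By Lemma \ref{lem:sys}(a), all of them have partition rank at most $\theta$. By Lemma \ref{lem:high} and (T), all of them are then zero. This contradiction proves the claim.

Since $\cJ$ is a vector bundle over $U$, every variation $\dot p$ of the shared codes lifts to a tangent vector $(\dot p,\dot B)$ of $\cJ$, and $\dot B$ is tangent to $\cB$. Since $F$ vanishes on $\cJ$,
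\[
D_pF\,\dot p+D_BF\,\dot B=0 .
\]
So $D_BF$ maps the tangent space of $\cB$ at $B$ onto $\C^c$. By the implicit function theorem, for all \emph{private} codes $\tilde p$ near $p$, the solutions $B'\in\cB$ of $F(\tilde p,B')=0$ near $B$ form a nonempty complex manifold of dimension $\dim\cB-c$.

At $\tilde p=p$, this manifold contains a neighborhood of $B$ in the $w$-dimensional fiber of $\cJ$ over $p$. Therefore
\begin{equation}\label{eq:final}
w\le\dim\cB-\sum_e\dim T_eB\qquad\text{for general }B\in\cB .
\end{equation}
It follows that the annihilator of the image has dimension at least $w$ for all private codes in a Euclidean open set. Such a set is Zariski dense, so the private rank is at most $d^q-w$. This is the shared rank, and the theorem follows. \qed

\section{Capacity Theorems}\label{app:C}
\subsection{Proof of Theorem \ref{thm:cap}}
By Theorem \ref{thm:main}, we may use private codes in parts 1--3. Product tensors span $(\R^d)^{\otimes q}$. So an edge with fresh codes raises the dimension of any given proper subspace by one, almost surely. This proves part 1. Part 2 is the same argument inside the space of symmetric tensors, which has dimension $\binom{d+q-1}{q}$.

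In part 3, a pair of opposite edges contributes $xy^T+yx^T$ and $xy^T-yx^T$. Applying the same argument to symmetric and to skew-symmetric matrices, the $\ell$ pairs span a space of dimension $\min\{\ell,\binom{d+1}2\}+\min\{\ell,\binom d2\}$. Each of the other $k-2\ell$ edges adds one until $d^2$ is reached. This gives the stated formula.

For part 4 we use \eqref{eq:final}. Let $B\in\cB$ be general and let $I$ be its annihilator in $R$. Give $R$ the inner product in which $S_q$ is an orthonormal basis. The orthogonal projection $\Pi_I$ commutes with left multiplication by $S_q$, so all its diagonal entries equal $\dim I/q!$. Since $T_e$ is a coordinate subspace,
\[
\dim(T_e\cap I)\le\tr(\Pi_{T_e}\Pi_I)=\frac{\dim T_e\cdot\dim I}{q!}.
\]
The kernel of the projection has dimension $\nu=k-d^q+w$. By \eqref{eq:final},
\begin{equation}\label{eq:nu}
\nu\le\sum_e\dim(T_e\cap I)-\codim\cB\le\frac{k}{q!}\dim I-\codim\cB .
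\end{equation}

Let $\lambda$ range over the irreducible representations of $S_q$, with dimension $\delta_\lambda$ and multiplicity $s_\lambda$ in $\cF$. A form is then a tuple of $\delta_\lambda\times s_\lambda$ matrices, on which $R=\prod_\lambda\C^{\delta_\lambda\times\delta_\lambda}$ acts from the left. Let $r_\lambda$ be the ranks of these matrices for general $B\in\cB$. Then
\[
\dim I=\sum_\lambda\delta_\lambda(\delta_\lambda-r_\lambda),\qquad
\codim\cB\ge\sum_\lambda(\delta_\lambda-r_\lambda)(s_\lambda-r_\lambda),
\]
and \eqref{eq:nu} gives
\begin{equation}\label{eq:sum}
\nu\le\sum_\lambda(\delta_\lambda-r_\lambda)\Big(\frac{k\delta_\lambda}{q!}-s_\lambda+r_\lambda\Big).
\end{equation}

By hypothesis, $k/q!<\binom dq+1$. The sign representation has $\delta_\lambda=1$ and $s_\lambda=\binom dq$, so its term is less than $1$. For the other terms, note that $\cF$ is the permutation representation on $\{1,\dots,d\}^q$. Besides its $\binom dq$ regular orbits, this set has $(q-1)\binom d{q-1}\ge d$ orbits whose stabilizer is generated by a transposition. In every irreducible representation other than the sign, a transposition fixes a nonzero vector. Such a representation therefore has
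\[
s_\lambda\ge\delta_\lambda\tbinom dq+d\ge\delta_\lambda\tbinom dq+2\delta_\lambda ,
\]
and its term in \eqref{eq:sum} is at most $0$. Thus $\nu<1$, and the projection is lossless.

For sharpness, take $\binom dq+1$ disjoint $q$-sets, each with all $q!$ orderings. The alternating sums of their edge codes lie in the $\binom dq$-dimensional space of alternating tensors, so they are dependent. \qed

\subsection{Proof of Theorem \ref{thm:rec}}
For part 1, there are finitely many possible edge sets $E'$ for a competitor, so we may fix one. Its edge codes are almost surely independent by Theorem \ref{thm:cap}. Let $W$ be their span. If $A$ is supported on $E'$, independence shows that $A$ is the only weighting of $E'$ with projection $\pi(A)$.

Otherwise, choose a set $e$ such that the part $A_e$ of $A$ on the orderings of $e$ is not supported on $E'$. Adding these orderings to $E'$ gives fewer than $(d)_q+q!$ edges and maximum degree at most $\Delta+q!$. By Theorem \ref{thm:cap}, almost surely $\pi(A_e)\notin W$.

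Up to a null set, the event $\pi(A)\in W$ is the vanishing of the exterior product of $\pi(A)$ with the edge codes of $E'$. This is a real analytic condition on the connected manifold $(\mathbb S^{d-1})^n$, so it has probability $0$ or $1$. Suppose it has probability $1$. Then almost surely it holds for all the codebooks $(\xi_vp_v)_v$ with $\xi\in\{\pm1\}^n$, and these have the same space $W$. Averaging the corresponding projections of $A$ with weights $\prod_{v\in e}\xi_v$ leaves exactly $\pi(A_e)$. So $\pi(A_e)\in W$, a contradiction.

For the failure at $k=(d)_q$, let $A$ have alternating weights $\pm1$ on the orderings of $\binom dq$ disjoint sets. Then $\pi(A)$ is an alternating tensor. The alternating sums on $\binom dq$ further disjoint sets almost surely form a basis of the alternating tensors. So some weighting of those sets has the same projection.

For part 2, the difference of two members of $\mathcal G(k,\Delta)$ has at most $2k$ edges and maximum degree at most $2\Delta$. Almost surely the projection is lossless on each of the finitely many such edge sets. \qed

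\subsection{Proof of Theorem \ref{thm:hub}}
It suffices to find one codebook with independent edge codes. Discard isolated vertices, so that $n\le qd^q$. Put $b=\lceil\log^{q+1}d\rceil$ and $N=\lfloor d/b\rfloor$. For large $d$ and $1\le j\le q$, any $j$ vertices lie together in at most $q!\,N^{q-j}$ edges. Color the vertices independently and uniformly with $N$ colors. This divides the $k$ edges into $N^q$ classes according to their sequences of colors.

We bound the size $Y$ of a fixed class by the moment argument of \cite{JOR}. For a positive integer $m$, put $\mu=q\cdot q!\,(qm)^q$. Suppose that the colors of at most $qm$ vertices are given. An edge containing exactly $j$ of them belongs to the class with conditional probability at most $N^{j-q}$. For $j\ge1$ there are at most $(qm)^j\,q!\,N^{q-j}$ such edges. So the conditional expectation of $Y$ is at most $k/N^q+\mu$. Expanding $Y^m$ and summing over one edge at a time gives
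\[
\mathbb E\,Y^m\le(k/N^q+\mu)^m .
\]
Let $Y_v$ be the degree of $v$ in the class. Conditioning first on the color of $v$, only edges with $j\ge1$ occur, and the same argument gives $\mathbb E\,Y_v^m\le\mu^m$.

Take $m=O(\log d)$ with $(1+\varepsilon/2)^m>N^q(n+1)$. Then $\mu=O(\log^qd)=o(b)$. By Markov's inequality and a union bound, there is a coloring $\chi$ in which every class satisfies
\[
Y\le(1+\tfrac\varepsilon2)\Big(\frac k{N^q}+\mu\Big)\le(1-\tfrac\varepsilon2)b^q\le(b)_q,
\qquad
\max_vY_v\le(1+\tfrac\varepsilon2)\mu\le\frac b{C_q}
\]
for large $d$.

By Theorem \ref{thm:cap}, there are codes $p'_v\in\R^b$ that are lossless on every class simultaneously. Let $p_v$ be the vector of $\R^{Nb}\subseteq\R^d$ with $p'_v$ in block $\chi(v)$ and zeros elsewhere. Different classes then occupy disjoint sets of coordinates of $(\R^d)^{\otimes q}$, so all the edge codes are independent. \qed
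\end{appendices}
\end{document}
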